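# Mechanism Design for Excludable Public Projects without the Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many more agents a binary excludable public project must turn away when the designer does not know the prior. Valuations are i.i.d. from a continuous distribution. Mechanisms are strategy-proof, individually rational and exactly budget balanced. We compare an uninformed mechanism for $n$ agents with the best informed mechanism for $\lfloor\theta n\rfloor$ agents, for any fixed $\theta\in(0,1)$. A mechanism's ratio is its expected number of nonconsumers divided by one plus the informed optimum, under the worst prior.

The best ratio is $\Theta(\sqrt n)$ for monotone mechanisms, and also for the standard family of largest unanimous mechanisms. It is $\Theta(\ln n/\ln\ln n)$ for nonbossy mechanisms, with leading constant $1/2$ if lotteries are allowed. It is $O(1)$ with neither restriction. We also determine the tradeoff between multiplicative and additive loss in each class, up to constants. In contrast, when the prior is fixed and known, the three classes have the same optimum as $n\to\infty$, and we give a formula for it.

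## 1 Introduction

In the binary excludable public project problem, a group decides whether to build a project, who may use it, and how to split its cost. The standard solution is the *serial cost sharing mechanism* [11], which serves the largest group willing to pay equal shares. Ohseto [14] showed that, under *demand monotonicity* and *access independence*, it suffices to consider a generalization called the *largest unanimous mechanisms*.

Wang, Guo, Sakurai, Babar and Guo [18] proposed maximizing the **expected number of consumers** within this family. Serial cost sharing can be poor for this objective. If valuations are equally likely to be near $0$ or near $1$, it excludes about half of the agents, while a mechanism tailored to this prior excludes a bounded number. Wang *et al.* find tailored mechanisms by dynamic programming and neural networks. Both methods take the prior as input, whereas serial cost sharing needs no prior.

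We ask whether **one mechanism can be nearly as good as the tailored mechanism under every prior**. Our benchmark is an informed designer who may use any strategy-proof, individually rational and budget balanced mechanism. In the spirit of Bulow and Klemperer [2], she has a smaller population of $\lfloor\theta n\rfloor$ agents, where $\theta<1$ is fixed and may be arbitrarily close to $1$.

The answer depends on two consequences of demand monotonicity. A mechanism is *monotone* if raising valuations never removes a consumer. It is *nonbossy* if a consumer cannot change the set of consumers by raising her report.

| Class | Best ratio | Order attained by |
|---|---|---|
| Monotone | $\Theta(\sqrt n)$ | a largest unanimous mechanism |
| Nonbossy | $\Theta(\ln n/\ln\ln n)$ | at most one offer per agent |
| Unrestricted | $O(1)$ | learning from nonpaying agents |

Demand monotonicity is treated in [18] as a minor technical assumption. We show that it is indeed asymptotically free for a fixed known prior. Without the prior, it costs a factor of order $\sqrt n$. In particular, no way of training a network that represents a largest unanimous mechanism can make its ratio $o(\sqrt n)$.

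The closest earlier work is by Guo *et al.* [7], who allow an agent's access to be delayed. For a known prior, they identified the limiting optimal total delay as the infimum of $F(p)/(p(1-F(p)))$, where $F$ is the CDF. We use this ratio and their accounting argument. They also gave a prior-free mechanism, which relies on partial delays and is compared with one particular deadline mechanism.

For welfare, serial cost sharing loses only $O(\ln n)$ on every profile [12], and this order cannot be improved [4]. Those results give no bound on the number of nonconsumers. Competing with an informed designer is a standard goal in auction design [3], and learning prices from other agents goes back to [1, 6, 17]. To our knowledge, no such guarantee or lower bound was known for the present objective.

Each class needs a different argument.

*Monotone mechanisms cannot retract offers:* If all valuations are small, many agents must pay. Monotonicity then forces many agents to pay when valuations are moderately large too. This is costly if half of the agents have valuations near zero.

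*Nonbossy mechanisms learn only by excluding:* We hide one good price among $K$ candidates, a device familiar from online pricing [8]. Our mechanisms see all reports at once, so a sequential search argument does not apply. We show instead that telling any two candidates apart takes an exclusion under one of them, and we count pairs.

*Advisors can be served for free:* Excluding the sampled agents, as sampling auctions may do, is too expensive here. Serving them whenever the project is built is manipulable. We serve a sampled agent if the project would be built whatever she reported. This adapts the rule for free access in [7].

## 2 Model Description

There are $n$ agents and the project costs $1$. Valuations $v_i\in[0,1]$ are i.i.d. with a continuous CDF $F$, and $\overline F=1-F$.

A *mechanism* is a Borel map from type profiles $v$ to a consumer set $S(v)$ and nonnegative payments. Nonconsumers pay nothing. Payments sum to $1$ whenever $S(v)\ne\emptyset$. A consumer's utility is her valuation minus her payment, and a nonconsumer's utility is $0$.

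All mechanisms are required to be strategy-proof and individually rational. Hence agent $i$ faces a threshold $t_i(v_{-i})\in[0,1]$. She consumes if $v_i>t_i$, does not consume if $v_i<t_i$, and pays $t_i$ when she consumes. A *lottery* draws a mechanism independently of the reports.

**Definition 1 (Monotone and nonbossy mechanisms).** A mechanism is *monotone* if $v\le v'$ implies $S(v)\subseteq S(v')$. It is *nonbossy* if $i\in S(v)$ and $v_i'\ge v_i$ imply $S(v_i',v_{-i})=S(v)$.

This is a weak form of the nonbossiness of [16], since it constrains only consumers.

**Definition 2 (Largest unanimous mechanism [14]).** Each nonempty coalition has fixed nonnegative cost shares summing to $1$. A member's share weakly increases when others leave. A coalition is *approved* if every member's valuation is at least her share. The mechanism serves the union of all approved coalitions, which is itself approved, at that coalition's shares. If no coalition is approved, it does not build.

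These mechanisms are monotone. They are also nonbossy, because a consumer already accepts her share in every larger coalition.

Let $X(v)=n-|S(v)|$ be the number of nonconsumers, and let $X(M,F)$ be its expectation under a mechanism or lottery $M$. Let $\mathrm{OPT}_m(F)$ be the infimum of this expectation over all mechanisms for $m$ agents.

We fix $\theta\in(0,1)$ and set $m=\lfloor\theta n\rfloor$. Constants in $O(\cdot)$ depend only on $\theta$, and $n$ is assumed large in terms of $\theta$.

**Definition 3 (Competitiveness).** $M$ is *$(\alpha,\beta)$-competitive* if for every continuous $F$,
$$X(M,F)\le\alpha\,\mathrm{OPT}_m(F)+\beta .$$
Its *ratio* is $\sup_F X(M,F)/(\mathrm{OPT}_m(F)+1)$.

**Theorem 1.** *There is a constant $C=C(\theta)$ such that the following hold for all large $n$, all $\alpha\ge2$ and all $\beta\ge1$.*

*(a) A lottery over monotone mechanisms can be $(\alpha,\beta)$-competitive only if $\alpha\beta\ge n/C$. If $\alpha,\beta\ge C$ and $\alpha\beta\ge Cn$, then some largest unanimous mechanism is $(\alpha,\beta)$-competitive.*

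*(b) A lottery over nonbossy mechanisms can be $(\alpha,\beta)$-competitive only if $\beta\ln\alpha\ge(\ln n)/C$. One deterministic nonbossy mechanism is $(\alpha,\beta)$-competitive for all $\alpha,\beta\ge C$ with $\beta\ln\alpha\ge C\ln n$. The best ratio of a lottery over nonbossy mechanisms is $(\frac12+o(1))\ln n/\ln\ln n$.*

*(c) Some deterministic mechanism is $(C,C)$-competitive.*

Section 3 proves the lower bounds and Section 4 proves the upper bounds. The lower bounds also hold for $\theta=1$. We do not know whether the upper bounds do.

The lower bounds use piecewise constant densities. They remain valid if only smooth positive densities are allowed, because for fixed $n$ both $X(M,F)$ and $\mathrm{OPT}_m(F)$ are continuous in total variation.

## 3 Characterizations and Bounds

### 3.1 Known Prior Analysis

Define the odds of rejection and the rejections per unit of payment by
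$$\varphi(p)=F(p)/\overline F(p)\in[0,\infty],\qquad r(p)=\varphi(p)/p .$$
Given $v_{-i}$, agent $i$ consumes with probability $\overline F(t_i)$ and is excluded with probability $F(t_i)$. Summing over agents gives
$$X(M,F)\ \ge\ E\sum_{i\in S(v)}\varphi(t_i(v_{-i})).\tag{1}$$

**Definition 4 (One directional mechanism, after [18]).** Agents are approached in a fixed order. Each receives at most one offer, which may depend on the earlier answers and is at most the amount still needed. Once the accepted offers total $1$, the project is built, these offers are collected, and everyone who has not rejected an offer consumes. If the agents run out first, the project is not built.

An agent's report matters only through her answer. So these mechanisms are strategy-proof, individually rational and nonbossy. They need not be monotone.

Suppose the offer rule never needs more than $k<n$ acceptances. Let $R$ be the number of rejections when it runs on an infinite i.i.d. sequence of agents. Then
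$$X=R\ \text{ if }R\le n-k,\qquad\text{and always}\qquad X\le\frac{n}{n-k}R.\tag{2}$$

A *list* is a vector $(c_1,\dots,c_k)$ of positive numbers summing to $1$. To *run* it, we offer $c_1$ until someone accepts, then $c_2$, and so on. The rejections of each entry are geometrically distributed, so
$$ER=\sum_j\varphi(c_j),\qquad \operatorname{Var}R=\sum_j\varphi(c_j)(1+\varphi(c_j)).\tag{3}$$
Let $\Lambda(F)$ be the infimum of $\sum_j\varphi(c_j)$ over all lists. It is finite because $F(1/k)<1$ for large $k$.

**Theorem 2.** *For every continuous $F$, $\mathrm{OPT}_n(F)\to\Lambda(F)$. The limit is the same if only largest unanimous mechanisms are allowed.*

*Proof.* Suppose $M$ builds with probability $B$. When it builds, the positive payments form a list, so (1) gives $X(M,F)\ge B\Lambda$. Also $X(M,F)\ge(1-B)n$. Therefore $\mathrm{OPT}_n\ge n\Lambda/(n+\Lambda)$.

Conversely, take a list with $c_1\ge\dots\ge c_k$, and put $c_j=0$ for $j>k$. In a coalition of size $h$, charge the $j$-th member $c_j/(c_1+\dots+c_h)$. When others leave, her numerator weakly increases and her denominator weakly decreases. So this defines a largest unanimous mechanism.

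Whenever running the list builds the project, the resulting consumers form an approved coalition. By (2) and (3), the largest unanimous mechanism excludes at most $\frac n{n-k}\sum_j\varphi(c_j)$ agents in expectation. Let $n\to\infty$ and take the infimum over lists. ∎

Running $k$ equal entries on $m$ agents gives a bound that we will use twice:
$$\mathrm{OPT}_m(F)\le 2k\,\varphi(1/k)\qquad\text{for }k\le m/2.\tag{4}$$

### 3.2 Monotone Mech. Lower Bound

**Theorem 3.** *If a lottery over monotone mechanisms is $(\alpha,\beta)$-competitive with $\alpha,\beta\ge1$, then $\alpha\beta\ge m/88$.*

*Proof.* Let $k=\lceil4\beta\rceil\le5\beta$. If $k>m/2$ we are done, so assume $k\le m/2$. Draw $u$ from $U(1/m,2/m)^n$ and $w$ from $U(1/k,2/k)^n$, so that $u\le w$. The first prior has $\mathrm{OPT}_m=0$, hence $EX(u)\le\beta$.

Fix a mechanism in the lottery. By monotonicity, its thresholds are nonincreasing in the other agents' valuations. Let $Q(w)$ count the agents with $t_i(w_{-i})>0$. We claim that
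$$1\le\frac2m\,Q(w)+\frac2k\,X(u).$$
Suppose the project is built at $w$. A payer who belongs to $S(u)$ pays $t_i(w_{-i})\le t_i(u_{-i})\le2/m$, and every other payer pays at most $2/k$. This gives the claim. If the project is not built at $w$, then $X(u)=n$ and the claim again holds. Taking expectations, including over the lottery, gives $EQ(w)\ge m/4$.

Now let $0<\delta<1/k$. Replace each coordinate of $w$, independently with probability $1/2$, by a draw from $U(0,\delta)$. The result is a sample from a two-peak prior $F_\delta$. No threshold decreases, so every replaced agent with $t_i(w_{-i})>\delta$ is excluded. Hence
$$\liminf_{\delta\to0}X(M,F_\delta)\ge m/8.$$
Under $F_\delta$ we have $\varphi(1/k)=1$, so $\mathrm{OPT}_m(F_\delta)\le2k\le10\beta$ by (4). Thus $m/8\le10\alpha\beta+\beta\le11\alpha\beta$. ∎

### 3.3 Nonbossy Mech. Characterization

A nonbossy mechanism's prices depend only on who the nonconsumers are and what they reported. Related structure appears in [13, 15]. We prove the form we need.

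**Lemma 1.** *Fix a nonbossy mechanism, a nonempty set $S$, and reports $y$ of the agents outside $S$. Let $U=\{x\in[0,1]^S:S(x,y)=S\}$. If $U\neq\emptyset$, there are $c_i\ge0$ with $\sum_{i\in S}c_i=1$ and*
$$\prod_{i\in S}(c_i,1]\ \subseteq\ U\ \subseteq\ \prod_{i\in S}[c_i,1].$$

*Proof.* By nonbossiness, $U$ is closed upwards, so it contains the all-ones vector $\mathbf 1$. Let $c_i$ be the payments at $(\mathbf 1,y)$.

Take $x\in U$ and $i\in S$. By nonbossiness, the reports $x_i'$ with which $i$ consumes against $(x_{-i},y)$ are exactly those with $(x_i',x_{-i})\in U$. This set of reports can only grow when $x$ is replaced by $\mathbf 1$. So $x_i\ge t_i(x_{-i},y)\ge c_i$, which gives the second inclusion.

These thresholds sum to $1$, as do the $c_i$, so $t_i(x_{-i},y)=c_i$ for every $i\in S$. From any point of $U$ we may therefore move coordinate $i$ to any value above $c_i$ and stay in $U$. Starting from $\mathbf 1$ gives the first inclusion. ∎

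Under a continuous prior, ties with the $c_i$ have probability zero. So almost surely, for all nonempty $S$ at once, $S(v)=S$ holds exactly when the corresponding $U$ is nonempty and $v_i\ge c_i$ for all $i\in S$.

**Lemma 2.** *Let $1\le K\le n$. Under the prior $U(0,\frac1{4K})$, every nonbossy mechanism has $P(X<K)\le e^{-K}$.*

*Proof.* We compare with the prior $U(0,\frac1{2K})$. Fix a set $S$ that omits fewer than $K$ agents. The density of their reports $y$ under the first prior is at most $2^K$ times its density under the second.

Given $y$ with $U\ne\emptyset$, the probabilities of $S(v)=S$ under the two priors are $\prod_i(1-4Kc_i)_+$ and $\prod_i(1-2Kc_i)_+$. For $x\ge0$ we have $(1-2x)_+\le(1-x)_+e^{-x}$. Since $\sum c_i=1$, the first product is at most $e^{-2K}$ times the second.

Integrating over $y$ and summing over $S$ gives $P(X<K)\le2^Ke^{-2K}\le e^{-K}$. ∎

### 3.4 Nonbossy Mech. Lower Bound

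**Theorem 4.** *For integers $K\ge1$ and $D\ge2$, there are priors $F_1,\dots,F_K$, independent of $n$, with the following property. If $8KD^{K-1}\le m$, then $\mathrm{OPT}_m(F_j)\le16K/D$ for all $j$, while every lottery $M$ over nonbossy mechanisms satisfies*
$$\frac1K\sum_{j=1}^KX(M,F_j)\ge\frac K2-1 .$$

*Proof.* Let $k_j=4KD^{j-1}$ and $I_j=[1/k_{j+1},1/k_j)$. Draw $v$ from $U(0,\frac1{4K})^n$. Obtain $v^j$ by adding $1/2$ to every coordinate that lies in $I_j$, and let $F_j$ be the resulting prior. Then $F_j(1/k_j)=D^{-j}\le1/2$. By (4),
$$\mathrm{OPT}_m(F_j)\le4k_jD^{-j}=16K/D.$$

For the second statement it suffices to consider one nonbossy mechanism. Let $L_j$ be the set of nonconsumers at $v^j$. Say that $j$ *sees* $l$ if some $i\in L_j$ has $v_i\in I_l$. Suppose $X(v)\ge K$, and let $J=\{j:|L_j|<K\}$. We claim that almost surely, for any distinct $j,l\in J$, one of them sees the other.

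Suppose neither does. Consider the profile obtained from $v$ by shifting the coordinates in both $I_j$ and $I_l$. It arises from $v^j$ by raising only consumers, and likewise from $v^l$. Nonbossiness gives $L_j=L_l$. Call this set $L$.

No member of $L$ has $v_i\in I_j\cup I_l$, so $v$, $v^j$ and $v^l$ agree on $L$. Apply Lemma 1 to the complement of $L$, which is nonempty. For each $i\notin L$,
$$v_i=\min(v_i^j,v_i^l)\ge c_i .$$
So, outside a null set, $L$ is also the set of nonconsumers at $v$. This contradicts $X(v)\ge K$ and proves the claim.

The intervals are disjoint, so $j$ sees at most $|L_j|$ indices. Therefore
$$\sum_{j=1}^K|L_j|\ge\binom{|J|}2+K(K-|J|)\ge\binom K2 .$$
By Lemma 2, $X(v)\ge K$ has probability at least $1-e^{-K}$. The average in the theorem is thus at least $(1-e^{-K})(K-1)/2\ge K/2-1$. ∎

*Proof of the lower bounds in Theorem 1(b).* Given $(\alpha,\beta)$, take $K=\lfloor4\beta\rfloor+5$ and $D=\lceil64\alpha\rceil$. Then
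$$K/2-1>16\alpha K/D+\beta.\tag{5}$$
So competitiveness forces $m<8KD^{K-1}\le D^{2K}$. Since $K\le9\beta$ and $D\le\alpha^8$, we get $144\,\beta\ln\alpha\ge\ln m$.

For the ratio, fix $\eta\in(0,1)$ and take $D=\lceil\ln n\rceil$ and $K=\lfloor(1-\eta)\ln n/\ln\ln n\rfloor$. Theorem 4 applies for large $n$, and $K/D\to0$. The ratio is therefore at least $(1-o(1))K/2$. Let $\eta\to0$. ∎

## 4 Mech. Design without the Prior

Put
$$\varepsilon=\frac{1-\theta}4,\qquad q=\frac1{(1-3\varepsilon)n},\qquad G=\min_{q\le p\le1}r(p)\in[0,\infty].$$
Then $q>1/n$, $mq\le1-\varepsilon$, and $\lceil1/q\rceil\le(1-2\varepsilon)n$. The next lemma is the only place where we use $m<n$.

**Lemma 3.** *Let $a\ge1$ and $b\ge0$. If $X(M,F)\le aG+b$ whenever $G<\infty$, then $M$ is $(O(a),b)$-competitive.*

*Proof.* Consider a mechanism for $m$ agents that builds with probability $B$. When it builds, the payments below $q$ total at most $1-\varepsilon$, so the others total at least $\varepsilon$. If $B\ge1/2$, then by (1) it excludes at least $\varepsilon G/2$ agents in expectation. Otherwise it excludes at least $m/2$. Hence $\min(G,n)=O(\mathrm{OPT}_m(F))$. Finally, $X\le n$ gives $X(M,F)\le a\min(G,n)+b$ for every $F$. ∎

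We may therefore assume $G<\infty$ when proving competitiveness. We write $p^*$ for a price attaining $G$.

We will use two standard facts. First, let $\overline F(p)>0$, and let $H$ count the valuations that are at least $p$ among $s$ agents. Then $EH=s/(1+\varphi(p))$, and Chebyshev's inequality gives
$$P(H<EH/2)\le4\varphi(p)/s.\tag{6}$$
Second, the running averages of integrable i.i.d. variables form a backwards martingale, so Doob's maximal inequalities apply to them [5].

### 4.1 Committee Cost Sharing

**Definition 5 (Committee mechanism).** The first $L$ agents form a committee. If a coalition contains committee members, they split the cost equally and its other members pay nothing. Otherwise all its members split the cost equally.

Shares weakly increase as a coalition shrinks, so this is a largest unanimous mechanism. It runs serial cost sharing on the committee and charges the outsiders only if that fails.

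**Theorem 5.** *For $1\le L\le\varepsilon n$, the committee mechanism is $(O(n/L),L)$-competitive.*

*Proof.* By Lemma 3 it suffices to show $X(M,F)\le L+4nG/(\varepsilon L)$. This is trivial if $G\ge L/4$, so assume $G<L/4$.

Suppose $p^*\ge4/L$. Let $H$ count the committee members with valuations at least $p^*$. Then $p^*EH=L/(1/p^*+G)\ge2$. If $H\ge EH/2$, these members and all outsiders form an approved coalition, so $X\le L$. By (6), this fails with probability at most $4G/L$, which gives the bound.

Suppose $p^*<4/L$. Let $N$ count the outsiders with valuations below $p^*$. Then $EN\le nGp^*\le4nG/L$. If $N\le\varepsilon n$, the other outsiders number at least $(1-2\varepsilon)n\ge1/p^*$. They form an approved coalition, so $X\le L+N$. Otherwise $X\le n\le N/\varepsilon$. In both cases $X\le L+N/\varepsilon$. ∎

Taking $L=\lfloor\min(\beta,\varepsilon n)\rfloor$ and using Theorem 3 proves Theorem 1(a).

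### 4.2 Price Sweeps

A one directional mechanism can give up on a price that draws too many rejections. We combine this with a doubling schedule, as in universal restart strategies [9].

**Definition 6 (Trials and sweeps).** A *trial* at price $p$ with tolerance $T$ offers each successive agent the smaller of $p$ and the amount still needed. After $a$ acceptances and $b$ rejections in this trial, it is *abandoned* if $b>Tp(a+1)$. Accepted offers remain in force.

For $A\ge2$, an *$(A,T)$-sweep* runs one trial with tolerance $T$ at each price $qA^j\le1$, $j=0,1,\dots$. The order is increasing unless stated otherwise. Everything stops once the project is funded.

Every trial is finite and is either abandoned or funds the project. Every accepted offer except the last is at least $q$. So (2) applies to any sequence of sweeps, with $n-k\ge2\varepsilon n$.

**Lemma 4.** *An $(A,T)$-sweep that starts $J$ trials has at most $J+3T$ rejections. One of its prices, determined by $F$, is* good: *conditional on any history before it, the trial at this price is abandoned with probability at most $AG/T$.*

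*Proof.* Consider a trial at price $p$ with $b\ge1$ rejections. Let $a$ count its acceptances before its last rejection. Then $b\le1+Tp(a+1)$. These acceptances were at the full price $p$, so the terms $pa$ sum to at most $1$ over the sweep. The prices sum to at most $2$. This proves the first claim.

Choose the sweep's price $p$ with $p\le p^*<Ap$, so that $r(p)\le AG$. Among the agents not yet approached, let $W_a$ count the valuations below $p$ between the $(a-1)$-th and the $a$-th valuation that is at least $p$. The $W_a$ are i.i.d. with mean $\varphi(p)$.

In an abandoned trial, every rejecting agent has valuation below $p$ and every accepting agent has valuation at least $p$. So abandonment implies $(W_1+\dots+W_a)/a>Tp$ for some $a\ge1$. By the maximal inequality, this has probability at most $\varphi(p)/(Tp)\le AG/T$. ∎

**Definition 7 (Doubling mechanism).** For $T=1,2,4,\dots$, run an $(A_T,T)$-sweep with $A_T=\max(2,n^{1/T})$.

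**Theorem 6.** *The doubling mechanism is $(O(a),O(1+\ln n/\ln a))$-competitive for all $a\ge2$ simultaneously.*

*Proof.* Since $qA_T^T>1$, the sweep with tolerance $T$ has at most $T$ prices. By Lemma 4 it has at most $4T$ rejections.

Let $T^*$ be the least power of two that is at least $\max(1,\ln n/\ln a,4aG)$. For $T\ge T^*$ we have $A_T\le a$, so the sweep fails to fund the project with conditional probability at most $1/4$. Hence
$$ER\le8T^*+\sum_{i\ge1}4\cdot2^iT^*\cdot4^{-i}=12T^*=O\!\left(aG+1+\frac{\ln n}{\ln a}\right).\tag{7}$$
Apply (2) and Lemma 3. ∎

Taking $a=\sqrt\alpha$ gives the deterministic upper bound in Theorem 1(b). Note that (7) also holds if part of the cost has already been raised. The next theorem completes Theorem 1(b).

**Theorem 7.** *Some lottery over one directional mechanisms has ratio at most $(\frac12+o(1))\lambda$, where $\lambda=\ln n/\ln\ln n$.*

*Proof.* Let $A=\ln n/(\ln\ln n)^4$ and $T=\ln n/(\ln\ln n)^2$. Run an $(A,T)$-sweep in uniformly random order. If it fails, continue with the doubling mechanism. Let $R_1$ and $R_2$ count the rejections in the two phases.

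The first sweep has $K\le(1+o(1))\lambda$ prices. Let $\pi\le AG/T$ be the probability that its good trial is reached and abandoned. Unless this happens, no later trial starts. The good trial has expected position $(K+1)/2$. By Lemma 4, and by (7) with $a=2$,
$$ER_1\le\frac{K+1}2+K\pi+3T,\qquad ER_2\le\pi\cdot O(G+\ln n).$$

We always have $R_1\le K+3T\le\varepsilon n$. So the agents can run out only if $R_2>\varepsilon n$, and therefore $X\le R_1+R_2/\varepsilon$. Both $T$ and $A\ln n/T$ are $o(\lambda)$. It follows that, uniformly in $F$,
$$X(M,F)\le(\tfrac12+o(1))\lambda+o(\lambda)\,G .$$
Lemma 3 finishes the proof. ∎

### 4.3 Learning from Advisors

**Definition 8 (Advisor mechanism).** The first $s=\lfloor\varepsilon n\rfloor$ agents are advisors. Their reports are compared with finitely many fixed prices, and the comparisons select a list from a finite menu. Each list has at most $(1-2\varepsilon)n$ entries. The selected list is run on the other agents. An advisor pays nothing. She consumes if and only if, with all other reports fixed, the project is funded for every report she could make.

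An advisor's outcome does not depend on her report, and she consumes only if the project is funded. The other agents face a one directional mechanism. So the mechanism is strategy-proof, individually rational and budget balanced.

Call an advisor profile *nearby* if it differs from the true one in at most one report. Let $\mathcal J$ be the set of lists selected at nearby profiles. Let $R_c$ count the rejections when list $c$ runs on the other agents, extended to an infinite sequence. The list is funded if $R_c\le\varepsilon n$. Hence
$$X\le R_{\text{selected}}+n\cdot\mathbf 1[R_c>\varepsilon n\text{ for some }c\in\mathcal J].\tag{8}$$

The following theorem is Theorem 1(c).

**Theorem 8.** *Some advisor mechanism is $(O(1),O(1))$-competitive.*

*Proof.* For each price $q_j=2^jq\le1$, $j\ge0$, the menu contains the list with $\lceil1/q_j\rceil$ equal entries. We identify this list with $j$. Let $N_j$ count the advisors who report below $q_j$. Define the score
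$$\sigma_j=\frac{N_j+1}{q_j(s-N_j)}\quad\text{if }s-N_j\ge6,\qquad\sigma_j=\infty\quad\text{otherwise}.$$
Select the lowest score, breaking ties by index. By Lemma 3 it suffices to show $X(M,F)=O(G+1)$.

*Step 1: conditioning on the advisors.* Let $Y=\max_{j\in\mathcal J}r(q_j)$. We claim $E[X\mid\text{advisors}]=O(Y)$. This is trivial if $Y>\varepsilon n/4$. Otherwise, (3) gives, for $j\in\mathcal J$,
$$ER_j\le2Y\le\varepsilon n/2,\qquad\operatorname{Var}R_j\le2Y+4Y^2q_j .$$
There are $O(\ln n)$ prices and they sum to at most $2$. By Chebyshev's inequality, the event in (8) has probability $O((Y\ln n+Y^2)/n^2)=O(Y/n)$. The claim follows.

*Step 2: no score is much too small.* Let $U_1<\dots<U_s$ be the advisors' quantiles $F(v_i)$ in sorted order, and put
$$Z=\max_{1\le h\le s-4}\ \frac{U_h}{1-U_h}\cdot\frac{s+1-h}{h}.$$
We may write $U_h=(\xi_1+\dots+\xi_h)/(\xi_1+\dots+\xi_{s+1})$ with i.i.d. standard exponential $\xi_i$. Then $Z\le Z_1Z_2$. Here $Z_1$ is the largest average of an initial segment of the $\xi_i$, and $Z_2$ is the largest reciprocal of the average of a final segment of length at least $5$.

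By convexity, these reciprocals form a backwards submartingale. Doob's $L^4$ inequality gives $EZ_1^4\le(4/3)^4\cdot24$ and $EZ_2^4\le(4/3)^4\cdot5^4/24$. By Cauchy–Schwarz, $EZ^2=O(1)$.

Suppose list $j$ has a finite score $\sigma_j'$ at a nearby profile. Then $h=N_j+1\le s-4$ and $F(q_j)\le U_h$. Changing one report changes each of $N_j+1$ and $s-N_j$ by a factor of at most $2$. Therefore
$$r(q_j)\le Z\,\frac{N_j+1}{q_j(s-N_j)}\le4Z\sigma_j'.\tag{9}$$

*Step 3: some score is small.* Choose a menu price $p$ with $p\le p^*<2p$, so that $\varphi(p)\le r(p)\le2G$. Let $N$ count the advisors below $p$, and let $\mu=E(s-N)=s/(1+\varphi(p))$. We may assume $\mu\ge14$, since otherwise $X\le n=O(G+1)$.

By (6), the event $s-N<\mu/2$ contributes at most $8nG/s=O(G)$ to $X(M,F)$. Outside this event, every nearby profile has at least $\mu/2-1\ge\max(6,\mu/4)$ reports that are at least $p$. The score of $p$ at every nearby profile is then at most
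$$V=\frac{4(N+2)}{p\mu}.$$
Each list in $\mathcal J$ has the lowest score at some nearby profile, so (9) gives $Y\le4ZV$.

Since $N$ is binomial, $\sqrt{E(N+2)^2}\le2sF(p)+3$. Also $ps\ge qs\ge\varepsilon/2$. Thus
$$\sqrt{EV^2}\le8r(p)+\frac{12}{ps}+\frac{12\,r(p)}s=O(G+1).$$
Cauchy–Schwarz gives $E[ZV]=O(G+1)$, and Step 1 completes the proof. ∎

For a fixed prior, a richer menu recovers the exact limit of Theorem 2. Nonbossy mechanisms, and hence largest unanimous mechanisms, cannot approximate this limit within any constants.

**Theorem 9.** *There are advisor mechanisms $M_n$, independent of the prior, such that $X(M_n,F)\to\Lambda(F)$ for every continuous $F$. In contrast, for every sequence of lotteries $M_n'$ over nonbossy mechanisms and all constants $\alpha\ge2$ and $\beta\ge1$, some continuous $F$ has $\limsup_n X(M_n',F)>\alpha\Lambda(F)+\beta$.*

*Proof.* For the second statement, use the priors of Theorem 4 with $K$ and $D$ as in (5). They do not depend on $n$, and $\Lambda(F_j)\le16K/D$ by Theorem 2. One of them has $X(M_n',F_j)\ge K/2-1$ for infinitely many $n$.

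For the first statement, let $d=\lfloor\log_2n\rfloor$. The menu consists of the $2^{d-1}\le n$ lists whose entries are multiples of $1/d$. Let $\widehat F(c)$ be the fraction of advisors who report below $c$. Call a list *admissible* if $1-\widehat F(c_j)\ge2/d$ for all its entries. Select an admissible list minimizing the score $\sum_j\widehat F(c_j)/(1-\widehat F(c_j))$, with fixed tie-breaking. If none exists, select a fixed list.

By Hoeffding's inequality [10], with probability $1-o(1/n)$ we have $|\widehat F-F|\le2n^{-1/3}$ at all multiples of $1/d$ and at all nearby profiles. The complementary event contributes $o(1)$ to $X(M_n,F)$, so fix advisors for which these bounds hold. Every entry of a list admissible at a nearby profile then has $\overline F(c_j)\ge1/d$. The list's score is within $2d^3n^{-1/3}=o(1)$ of $\sum_j\varphi(c_j)$.

Fix $\eta>0$ and a list with $\sum_j\varphi(c_j)<\Lambda(F)+\eta$. Round its partial sums to multiples of $1/d$. By continuity of $F$, for large $n$ the rounded list is admissible at all nearby profiles and has score at most $\Lambda(F)+\eta+o(1)$. Hence $ER_{\text{selected}}\le\Lambda(F)+\eta+o(1)$.

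Every list in $\mathcal J$ has at most $d$ entries, and each offer is accepted with probability at least $1/d$. The event in (8) therefore has probability at most $nd\,e^{-\varepsilon n/d^2}=o(1/n)$. So $\limsup_n X(M_n,F)\le\Lambda(F)+\eta$ for every $\eta>0$. Theorem 2 gives the matching lower bound. ∎
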